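# From Neighborhood Truncation to Multi-Power Variation: The Effect of Adding Layers of Order Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract**

Robust neighborhood truncation estimators sort a set of unbiased local power variation estimates and rescale the order statistics to restore unbiasedness. We ask what happens when this step is repeated. After $L$ layers, every output is within $O(1/L)$, in mean, of the normalized geometric mean of the inputs. If all order statistics of a return block are retained, the limit is multi-power variation: MinRV turns into bipower variation and MedRQ into tripower quarticity. When the largest return is retained, all outputs but the top one asymptotically winsorize it, at a level whose exact order of growth in $L$ we determine. For a jump diffusion with semimartingale volatility, finite activity jumps and no noise, this yields a necessary and sufficient condition on the depth for the centered central limit theorem. We also show that the block minimum has the least worst-case jump bias among all symmetric, monotone, scale-equivariant unbiased functionals of a Gaussian block.

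**Keywords:** Neighborhood Truncation, Multi-Power Variation, Integrated Quarticity, Order Statistics, Jump Robustness

**JEL classification:** C14; C22; C58.

## 1 Introduction

There are two standard ways to estimate integrated variance and quarticity in the presence of jumps without choosing a threshold. Multi-power variation, due to Barndorff-Nielsen and Shephard (2004), multiplies powers of adjacent absolute returns. Neighborhood truncation, due to Andersen, Dobrev and Schumaburg, henceforth ADS, (2012), rescales an order statistic of those returns; see also Christensen, Oomen and Podolskij (2010). The second method was designed to repair a weakness of the first: a product dampens a large jump, but does not bound its effect.

ADS (2014) go one step further. They sort the rescaled order statistics and rescale again, and report that the resulting robust neighborhood truncation (RNT) estimators perform well. Their step turns $H$ unbiased estimators into $H$ unbiased estimators, so it can be applied a third time, and a fourth. Where does this lead, and does robustness improve along the way? To our knowledge, the question has not been raised.

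Our first result is that it leads back to multi-power variation. Every finite number of layers bounds the effect of a jump on all outputs except the top one, yet in the limit all outputs equal the normalized geometric mean of the retained inputs.

Our second result describes how the robustness is lost. Suppose the $H$ retained order statistics include the largest, let $k_1$ be the lowest retained rank, and let $p$ be the power. Then $L$ layers asymptotically cap the largest return at a multiple $\Theta_L$ of the geometric mean of the others, where
$$\Theta_L\asymp L^{H/(p+Hk_1)}.$$
Depth thus plays the part of the threshold in Mancini (2009) and Corsi, Pirino and Renò (2010). We also show that no depth improves on the worst-case jump bias of the plain block minimum.

Our third result concerns inference. Existing theory covers the two ends of the sequence. ADS (2014) give a central limit theorem (CLT) at fixed depth. Barndorff-Nielsen, Shephard and Winkel (2006) give conditions under which the multi-power CLT survives jumps, and Vetter (2010) shows that it does not for bipower variation. We locate the transition exactly. With $N$ returns and jumps present, iterated MinRV retains a centered CLT if and only if $L=o(N)$, and iterated MedRQ if and only if $L=o(N^{7/8})$.

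Several ideas in the proofs come from other fields. Identifying the limit of iterated means through an invariant is classical; see Borwein and Borwein (1987). Tracking a product that increases under rescaling is familiar from matrix scaling, as in Linial, Samorodnitsky and Wigderson (2000). Schemes that alternate shifting and sorting appear, with their non-expansiveness, in Brenier, Gangbo, Savaré and Westdickenberg (2013). Our control of the residual around a logarithmic trajectory resembles that of Soudry et al. (2018). The particular difficulty here is that the shifts are determined by the law of the sorted vector itself. It is resolved by the reflection property in Lemma 7.

Section 2 gives the setting, Section 3 states and illustrates the results, and Section 4 concludes. The Appendix contains the proofs.

## 2 Overview of Block-Based Power Variation Estimation

### 2.1 The Theoretical Setting

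**Assumption 1** *The log-price and its volatility satisfy*
$$dY_t=\beta_t\,dt+\sigma_{t-}\,dB_t+dJ_t,\qquad d\sigma_t=\tilde\beta_t\,dt+\tilde\sigma_{t-}\,dB_t+\tilde\sigma'_{t-}\,dB'_t+d\tilde J_t .$$
*Here $B,B'$ are independent Brownian motions, $\beta,\tilde\beta$ are predictable and locally bounded, $\tilde\sigma,\tilde\sigma'$ are adapted and càdlàg, and $\sigma$ is positive and bounded away from zero. The processes $J,\tilde J$ are integrals of predictable, locally bounded functions against a Poisson random measure of finite intensity.*

Leverage and volatility jumps are thus allowed. We observe $r_i=Y_{i/N}-Y_{(i-1)/N}$, $i\le N$, and estimate $PV(p)=\int_0^1\sigma_u^p\,du$ for a fixed $p>1$.

Fix a block size $m\ge2$, and let $Z=(Z_1,\dots,Z_m)$, where $Z_1,Z_2,\dots$ are independent standard normals. A functional $f$ that is homogeneous of degree $p$, with $Ef(Z)=1$, defines the estimator
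$$\widehat{PV}_N(f)=\frac1{N-m+1}\sum_{i=1}^{N-m+1}f\big(\sqrt N r_i,\dots,\sqrt N r_{i+m-1}\big).$$
Its efficiency factor is
$$\eta(f)=\operatorname{Var}f(Z)+2\sum_{l=1}^{m-1}\operatorname{Cov}\big(f(Z),f(Z_{1+l},\dots,Z_{m+l})\big).$$
For symmetric $f$, we measure jump sensitivity by the largest expected contribution of a block containing one jump,
$$\mathcal J(f)=\sup_x Ef(Z_1,\dots,Z_{m-1},x).$$
The worst-case relative bias of such a block is $\mathcal J(f)-1$. We write $x_L\asymp y_L$ if $x_L/y_L$ is bounded away from zero and infinity.

### 2.2 Neighborhood Truncation and Multi-Power Estimators

Let $|z|_{(1)}\le\dots\le|z|_{(m)}$ be the ordered absolute entries of $z$, and let $q_j$ select the $j$th smallest entry of a vector. Choose ranks $\boldsymbol I=(k_1<\dots<k_H)$ with $H\ge2$. For $j=1,\dots,H$ and $L\geq1$, define
$$f_{0,j}(z)=|z|_{(k_j)}^p,\qquad f_{L,j}(z)=\frac{q_j(f_{L-1}(z))}{\mu_{L,j}},\qquad \mu_{L,j}=E\,q_j(f_{L-1}(Z)).\tag{1}$$
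Depth $L=1$ gives the neighborhood truncation estimators. Depth $L=2$ gives the RNT estimators, with the constants in Table 1 of ADS (2014).

We compare these with
$$G(z)=\kappa^{-1}\prod_{h=1}^H|z|_{(k_h)}^{p/H},$$
where $\kappa$ makes $EG(Z)=1$. If $H=m$, then $\widehat{PV}_N(G)$ is the usual multi-power variation.

## 3 Iterated Neighborhood Truncation

### 3.1 The Limiting Estimator

The limit can be identified for arbitrary inputs.

**Proposition 1** *Let $X_0$ be a vector of $H$ strictly positive integrable random variables, and put $X_{L,j}=q_j(X_{L-1})/Eq_j(X_{L-1})$. Let $G$ be the geometric mean of the entries of $X_0$, normalized to have mean one. Then, for every $j$,*
$$X_{L,j}\to G\ \text{ a.s.},\qquad E|X_{L,j}-G|\le C/L,$$
*where $C$ depends on the law of $X_0$. For the functionals (1) the rate is exact:*
$$\max_jE|f_{L,j}(Z)-G(Z)|\asymp1/L.$$

The geometric mean appears because sorting leaves the product of the estimators unchanged, while rescaling multiplies it by a constant. Convergence is slow because of rare blocks whose entries have very different magnitudes. These blocks also determine the response to a jump.

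### 3.2 Depth as a Truncation Level

Define, from the scaling constants alone,
$$\Theta_L=\prod_{l=1}^L\left(\frac{\mu_{l,H}}{(\mu_{l,1}\cdots\mu_{l,H-1})^{1/(H-1)}}\right)^{1/p}.$$
Let $W(z)$ be the geometric mean of $|z|_{(k_1)},\dots,|z|_{(k_{H-1})}$.

**Proposition 2** *Let $k_H=m$ and $j<H$. As $L\to\infty$:*

*(i) $\Theta_L\asymp L^{H/(p+Hk_1)}$. If $m=p=2$, then $\Theta_L\sim\sqrt{16L/3}$.*

*(ii) Uniformly over all $z$ whose $m-1$ smallest absolute entries lie in a fixed compact subset of $(0,\infty)$,*
$$f_{L,j}(z)=(1+o(1))\,\kappa^{-1}\Big[W(z)^{H-1}\min\big\{|z|_{(m)},\,\Theta_LW(z)\big\}\Big]^{p/H}.$$

*(iii) The jump sensitivity satisfies*
$$\mathcal J(f_{L,j})\sim\kappa^{-1}E\big[W(Z_1,\dots,Z_{m-1},\infty)^p\big]\,\Theta_L^{p/H}\asymp L^{p/(p+Hk_1)}.$$

Part (ii) places no bound on the largest return, so it covers jumps of every size. The choice of output, such as minimum versus median, ceases to matter as long as $j<H$.

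Given $H$ and $p$, the exponents depend only on the *lowest* retained rank. ADS (2014) discard the smallest returns because of microstructure noise. Proposition 2 shows that this also slows the loss of jump robustness with depth.

The next result gives a floor on jump sensitivity. It is a one-sided, fixed-block counterpart of the most B-robust estimators of Hampel et al. (1986).

**Proposition 3** *Let $f\ge0$ be a symmetric function of $|z_1|,\dots,|z_m|$, nondecreasing in each and homogeneous of degree $p$, with $Ef(Z)=1$. Put $\nu_m=E\min_{i\le m}|Z_i|^p$. Then*
$$\mathcal J(f)\ge\nu_{m-1}/\nu_m,$$
*with equality for $f(z)=|z|_{(1)}^p/\nu_m$.*

This class contains every $f_{L,j}$, for every selection $\boldsymbol I$, as well as multi-power variation and all convex combinations of these.

### 3.3 Inference with Increasing Depth

**Proposition 4** *Let Assumption 1 hold and let $L_N\to\infty$. Consider the statement*
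$$\sqrt N\Big(\widehat{PV}_N(f_{L_N,j})-PV(p)\Big)\xrightarrow{\text{stable}}\mathcal N\Big(0,\ \eta(G)\int_0^1\sigma_u^{2p}\,du\Big).\tag{2}$$

*(i) If $J=0$ or $k_H<m$, then (2) holds for every $j$.*

*(ii) Suppose $k_H=m$, $j<H$, and the price jumps on $[0,1]$ with positive probability. Then (2) holds if and only if*
$$p<H\qquad\text{or}\qquad L_N=o\big(N^{(p+Hk_1)/(2p)}\big).$$
*The estimator is consistent if and only if $p<2H$ or $L_N=o\big(N^{(p+Hk_1)/p}\big)$.*

### 3.4 Illustration

The table applies these results to the estimators of ADS (2012, 2014).

| Starting estimator | $m$ | $\boldsymbol I$ | $p$ | Limit | Order of $\Theta_L$ | Order of $\mathcal J$ | (2) under jumps |
|---|---|---|---|---|---|---|---|
| MinRV | 2 | (1,2) | 2 | bipower variation | $L^{1/2}$ | $L^{1/2}$ | $L=o(N)$ |
| MinRQ | 2 | (1,2) | 4 | bipower quarticity | $L^{1/3}$ | $L^{2/3}$ | $L=o(N^{3/4})$ |
| MedRV | 3 | (1,2,3) | 2 | tripower variation | $L^{3/5}$ | $L^{2/5}$ | always |
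| MedRQ | 3 | (1,2,3) | 4 | tripower quarticity | $L^{3/7}$ | $L^{4/7}$ | $L=o(N^{7/8})$ |
| RMinRV, RMedRV | 5 | (3,4,5) | 2 | tripower of top three | $L^{3/11}$ | $L^{2/11}$ | always |
| RMinRQ, RMedRQ | 5 | (3,4,5) | 4 | tripower of top three | $L^{3/13}$ | $L^{4/13}$ | $L=o(N^{13/8})$ |

Depth can raise or lower efficiency. By the values reported in ADS (2012), iterating MinRV lowers the efficiency factor from 3.81 to 2.61 in the limit, while iterating MedRV raises it from 2.96 to 3.06.

## 4 Conclusion

Neighborhood truncation and multi-power variation are the two ends of one sequence of estimators. Along it, the number of layers acts as a truncation level, and worst-case jump sensitivity grows polynomially whenever the largest return is retained. This supports keeping the depth small in applications. Our results on depth are asymptotic: they do not rank particular small depths, and they do not cover microstructure noise or infinite activity jumps.

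## References

Andersen, T. G., D. Dobrev, and E. Schaumburg (2012). Jump-robust volatility estimation using nearest neighbor truncation. *Journal of Econometrics 169*, 75–93.

Andersen, T. G., D. Dobrev, and E. Schaumburg (2014). A robust neighborhood truncation approach to estimation of integrated quarticity. *Econometric Theory 30*, 3–59.

Barndorff-Nielsen, O. E. and N. Shephard (2004). Power and bipower variation with stochastic volatility and jumps. *Journal of Financial Econometrics 2*, 1–37.

Barndorff-Nielsen, O. E., N. Shephard, and M. Winkel (2006). Limit theorems for multipower variation in the presence of jumps. *Stochastic Processes and Their Applications 116*, 796–806.

Borwein, J. M. and P. B. Borwein (1987). *Pi and the AGM*. Wiley.

Brenier, Y., W. Gangbo, G. Savaré, and M. Westdickenberg (2013). Sticky particle dynamics with interactions. *Journal de Mathématiques Pures et Appliquées 99*, 577–617.

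Christensen, K., R. Oomen, and M. Podolskij (2010). Realised quantile-based estimation of the integrated variance. *Journal of Econometrics 159*, 74–98.

Corsi, F., D. Pirino, and R. Renò (2010). Threshold bipower variation and the impact of jumps on volatility forecasting. *Journal of Econometrics 159*, 276–288.

Hampel, F. R., E. M. Ronchetti, P. J. Rousseeuw, and W. A. Stahel (1986). *Robust Statistics*. Wiley.

Jacod, J. and P. Protter (2012). *Discretization of Processes*. Springer.

Linial, N., A. Samorodnitsky, and A. Wigderson (2000). A deterministic strongly polynomial algorithm for matrix scaling and approximate permanents. *Combinatorica 20*, 545–568.

Mancini, C. (2009). Non-parametric threshold estimation for models with stochastic diffusion coefficient and jumps. *Scandinavian Journal of Statistics 36*, 270–296.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum 34*, 335–343.

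Soudry, D., E. Hoffer, M. S. Nacson, S. Gunasekar, and N. Srebro (2018). The implicit bias of gradient descent on separable data. *Journal of Machine Learning Research 19*.

Vetter, M. (2010). Limit theorems for bipower variation of semimartingales. *Stochastic Processes and Their Applications 120*, 22–38.

## A Proofs of Propositions

### A.1 Notation and Preliminary Results

Positive constants $c,C$ may change from line to line. They never depend on the depth or on the realized block. The Euclidean norm is $|\cdot|$, and exponentials and logarithms of vectors are taken entrywise.

For $y\in\mathbb R^H$, let $y^\uparrow$ be its increasing rearrangement, let $y^\circ$ be $y$ minus its average, and put $y^*=-(y_H,\dots,y_1)$. Sorting is non-expansive in the Euclidean norm. For $y$ with zero sum, define
$$S_h(y)=\sum_{i>h}y_i,\qquad d_h(y)=y_{h+1}-y_h=2S_h(y)-S_{h-1}(y)-S_{h+1}(y).$$
Then $S_0=S_H=0$, $S_h(y^*)=S_{H-h}(y)$, and $h\mapsto S_h(y)$ is concave if $y$ is nondecreasing. Inverting the second difference gives
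$$S_h=\sum_{g=1}^{H-1}\Gamma_{hg}d_g,\qquad \Gamma_{hg}=\frac{\min(h,g)\,(H-\max(h,g))}{H},$$
and $\Gamma$ is positive definite.

In the setting of Proposition 1, put
$$b_n=(\log X_n^\uparrow)^\circ,\qquad a_n=(\log\mu_{n+1})^\circ,\qquad A_n=\sum_{l<n}a_l,\qquad U_h(n)=S_h(A_n),$$
where $\mu_{n+1}=EX_n^\uparrow$. Both $a_n$ and $b_n$ are nondecreasing vectors.

The geometric mean of $X_n$ is $\gamma_nG$ for a constant $\gamma_n$, so $X_n^\uparrow=\gamma_nGe^{b_n}$. With $d\tilde P=G\,dP$, the recursion becomes
$$b_{n+1}=(b_n-a_n)^\uparrow,\qquad X_{n+1,j}=G\,\frac{e^{b_{n,j}}}{\tilde Ee^{b_{n,j}}}.\tag{3}$$
Finally, let $\Sigma_n=\sum_je^{b_{n,j}}$.

**Lemma 5** *We have $\Sigma_l\le C\Sigma_n$ for $l\ge n\ge0$. For $n\geq1$, each of*
$$E|X_{n,j}-G|,\quad |a_n|,\quad |\tilde Ee^{b_{n,j}}-1|,\quad \tilde E|b_n|,\quad \tilde E[\Sigma_n\min(1,|b_n|)]$$
*is at most $C/n$.*

**Proof.** Let $n\ge1$, $R_n=\mu_{n+1,H}-\mu_{n+1,1}$ and $\ell_n=-\log\gamma_n$. The entries of $\mu_{n+1}$ are positive and sum to $H$. Hence
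$$\ell_n-\ell_{n+1}=\frac1H\sum_j(\mu_{n+1,j}-1-\log\mu_{n+1,j})\ge cR_n^2 .$$
A geometric mean lies between the minimum and the average, so $1-R_n\le\mu_{n+1,1}\le\gamma_n\le1$. As $\gamma_n\ge\gamma_1$, this gives $0\le\ell_n\le CR_n$. Therefore $\ell_n-\ell_{n+1}\ge c\ell_n^2$, and
$$\ell_n\le C/n,\qquad\sum_{l\ge n}R_l^2\le C/n.\tag{4}$$
In particular, the $\mu_{n,j}$ tend to one and are bounded away from zero.

Chebyshev's sum inequality gives
$$\sum_jX_{n+1,j}\le\Big(\frac1H\sum_j\mu_{n+1,j}^{-1}\Big)\sum_jX_{n,j}\le(1+CR_n^2)\sum_jX_{n,j}.$$
With (4), this proves $\Sigma_l\le C\Sigma_n$; the step from $n=0$ costs only a constant.

Since $b_n$ has zero sum, both $|b_n|$ and $\Sigma_n\min(1,|b_n|)$ are at most $C(e^{b_{n,H}}-e^{b_{n,1}})$. Their $\tilde P$-means are therefore at most $CR_n$. Also $\tilde E\Sigma_n=H/\gamma_n\le C$.

Let primes denote an independent copy under $\tilde P$. For $l\ge n$, non-expansiveness gives $|b_l-b_l'|\le|b_n-b_n'|$. By (3),
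$$E|X_{l+1,j}-G|\le C\tilde E|e^{b_{l,j}}-e^{b'_{l,j}}|\le C\tilde E\big[(\Sigma_n+\Sigma_n')\min(1,|b_n|+|b_n'|)\big]\le CR_n.$$
By (4), some $n\in[l/2,l]$ has $R_n\le C/l$. This proves the first of the five bounds. That bound implies $R_n\le C/n$ for every $n$, and the other four follow, using $\tilde Ee^{b_n}=\mu_{n+1}/\gamma_n$. ∎

Say that step $l$ *crosses* $h$ if $y=b_l-a_l$ satisfies $\max_{i\le h}y_i>\min_{i>h}y_i$. Put $\rho_l=a_{l,H}-a_{l,1}$, which is $O(1/l)$.

**Lemma 6** *Let $1\le h<H$.*

*(a) $S_h(b_n)\ge S_h(b_0)-U_h(n)$, with equality if no step before $n$ crosses $h$.*

*(b) If step $l$ crosses $h$, then $d_h(b_{l+1})\le\rho_l$. Otherwise $d_h(b_{l+1})\le d_h(b_l)$.*

*(c) For each $\varepsilon>0$ there are constants $n_0,K$ such that, whenever $d_h(b_n)>\varepsilon$, no step in $[n_0,n)$ crosses $h$ and*
$$S_h(b_n)\le S_h(b_0)-U_h(n)+K.$$

**Proof.** Sorting cannot decrease $S_h$, and it leaves $S_h$ unchanged if there is no crossing. This gives (a).

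Without a crossing,
$$d_h(y^\uparrow)=\min_{i>h}y_i-\max_{i\le h}y_i\le y_{h+1}-y_h\le d_h(b_l).$$
With a crossing, let the maximum be attained at $i\le h$ and the minimum at $i'>h$. At least $h+1$ entries are at most $y_i$, and at least $H-h+1$ entries are at least $y_{i'}$. Thus $d_h(y^\uparrow)\le y_i-y_{i'}\le\rho_l$, because $b_{l,i}\le b_{l,i'}$. This gives (b).

For (c), choose $n_0$ with $\rho_l\le\varepsilon$ for $l\ge n_0$. By (b), a crossing from $n_0$ onwards keeps the gap at most $\varepsilon$ forever. The first $n_0$ steps move $b_0$ by at most $\sum_{l<n_0}|a_l|$, which supplies $K$. ∎

Part (b) implies
$$|b_l|\le C(|b_n|+1/n),\qquad l\ge n\geq1.\tag{5}$$
Since $b_n\to0$ in probability, (5) gives $b_n\to0$ almost surely. With (3) and Lemma 5, this proves Proposition 1, apart from the lower bound.

### A.2 Growth of the Scaling Factors

The next lemma shows that blocks whose estimates nearly agree contribute to $A_n$ the mirror image of what the remaining blocks contribute.

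**Lemma 7** *Let $n\le n'\le2n$ and $1/n\le\varepsilon\le1$. Put $F=\{|b_n|\le\varepsilon\}$ and $T_l=\tilde E[(e^{b_l})^\circ;F^c]$. Then*
$$\Big|A_{n'}-A_n-\sum_{l=n}^{n'-1}(T_l+T_l^*)\Big|\le C\Big(\sqrt\varepsilon+\frac1{n\varepsilon}\Big).$$
*Consequently, $U_h(n)-U_{H-h}(n)$ is bounded in $n$.*

**Proof.** For $n\le l\le2n$, put
$$\pi=\tilde P(F),\quad M_l=\tilde E[b_l;F],\quad Q_l=\tilde E[|b_l|^2;F],\quad\delta=\varepsilon+\frac1{n\varepsilon}.$$
By Lemma 5 and (5), we have $1-\pi\le C/(n\varepsilon)$, $|M_l|\le C/n$ and $Q_l\le C\varepsilon/n$. Expand the logarithm in $a_l=(\log\tilde Ee^{b_l})^\circ$, and then the exponential on $F$. This gives
$$a_l=M_l+T_l+O(\varepsilon/n),\qquad t_l:=\pi a_l-M_l=T_l+O(\delta/n).\tag{6}$$

Sorting preserves norms, so $Q_{l+1}=Q_l-2\langle M_l,a_l\rangle+\pi|a_l|^2$. The nonnegative numbers $v_l=\pi Q_l-|M_l|^2$ therefore satisfy
$$v_l-v_{l+1}=|M_{l+1}|^2-|t_l|^2 .$$

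Put $e_l=M_{l+1}-t_l^*$. The vector $M_{l+1}$ is the integral over $F$ of $b_l-a_l$ *sorted*, while $t_l^*$ is the integral of $b_l-a_l$ *reversed*. By the rearrangement inequality, $\langle e_l,y\rangle\ge0$ for every nondecreasing $y$, and in particular for $y=T_l^*$. Using (6),
$$v_l-v_{l+1}=|e_l|^2+2\langle e_l,t_l^*\rangle\ge|e_l|^2-C|e_l|\delta/n\ge\tfrac12|e_l|^2-C\delta^2/n^2.$$
Summing over $n\le l<2n$ gives $\sum|e_l|^2\le C(\varepsilon+\delta^2)/n$, and hence $\sum|e_l|\le C(\sqrt\varepsilon+\delta)$.

Now sum the first relation in (6). Replace $\sum M_l$ by $\sum M_{l+1}$, at a cost of $O(1/n)$, and insert $M_{l+1}=T_l^*+e_l+O(\delta/n)$. This proves the inequality.

With $\varepsilon=n^{-2/3}$, the inequality shows that $A-A^*$ changes by $O(n^{-1/3})$ within $[n,2n]$. These bounds are summable over dyadic $n$. ∎

From here on, $X_0=f_0(Z)$. Put $s_0=s_H=0$ and
$$s_h=\frac{p\,h(H-h)}{ph+Hk_h},\qquad1\le h<H.$$
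Let $w$ be the least concave majorant of $h\mapsto\max(s_h,s_{H-h})$ on $\{0,\dots,H\}$. It is symmetric and vanishes at the endpoints.

**Lemma 8** *We have $w_1=w_{H-1}=s_1$ and $w_2<2w_1$. For $1\le h<H$ and $u,K\ge0$,*
$$\tilde P(S_h(b_0)>u)\ge ce^{-u/s_h},$$
$$\tilde E\Big[e^{(S_h(b_0)-u)/(H-h)};\,S_h(b_0)\ge u-K\Big]\le C_Ke^{-u/w_h}.$$

**Proof.** Put $\phi_h=\min(h,H-h)$. For $2\le h<H$,
$$\frac{s_h}{\phi_h}=\frac{p\max(h,H-h)}{ph+Hk_h}<s_1.$$
For small $\theta>0$, the function equal to $\theta+(s_1-\theta)\phi_h$ in the interior and to zero at the endpoints is therefore a concave majorant. This proves the first two claims. They imply that $w_h/h$ is strictly decreasing.

Let $\xi_i=\log(|Z|_{(i+1)}/|Z|_{(i)})$, $x=\log|Z|_{(m)}$ and $g(i)=\#\{h:k_h\le i\}$. Under $\tilde P$, the joint density of $(\xi,x)$ is proportional to
$$\exp\Big((m+p)x-\sum_{i<m}\big(i+pg(i)/H\big)\xi_i-\tfrac12e^{2x}\omega(\xi)\Big),\qquad 1\le\omega\le m.$$
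After integrating out $x$, the density of $\xi$ is within constant factors of that of independent exponentials with rates $i+pg(i)/H$. We may therefore compute under this independent law.

We have $S_h(b_0)=p\sum_i\Gamma_{h,g(i)}\xi_i$, where the sum runs over $k_1\le i<k_H$. Writing $g=g(i)$, the $i$th term has mean
$$\frac{pH\,\Gamma_{hg}}{Hi+pg}\le s_g\frac{\Gamma_{hg}}{\Gamma_{gg}},$$
with equality only if $i=k_g$. The term $i=k_h$ has mean $s_h\le w_h$, which gives the lower bound.

Every other term has mean strictly below $w_h$. This is immediate for $g=h$. For $g>h$, the right side is $s_gh/g\le w_gh/g<w_h$, and the case $g<h$ is symmetric. All means are also strictly below $H-h$, because $H\Gamma_{hg}\le g(H-h)$.

Hence there is $\bar w\le w_h$, with $\bar w<H-h$, that bounds all the means and equals at most one of them. It follows that $\tilde P(S_h(b_0)>u)\le Ce^{-u/\bar w}$ for all real $u$. Integrating this tail bound finishes the proof. ∎

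**Lemma 9** *For all $h$, we have $U_h(n)\ge w_h\log n-C$. Moreover, $U_1(n)$ and $U_{H-1}(n)$ both equal $s_1\log n+O(1)$.*

**Proof.** *Lower bound.* Lemmas 5, 6(a) and 8 give
$$C/n\ge\tilde ES_h(b_n)\ge\tilde P\big(S_h(b_0)>U_h(n)+1\big)\ge ce^{-U_h(n)/s_h}.\tag{7}$$
By Lemma 7, $U_h(n)\ge\max(s_h,s_{H-h})\log n-C$. Concavity in $h$ yields the first claim.

*Dyadic increments.* For $n=2^r$, put
$$D_h(r)=U_h(n)-w_h\log n\ge-C,\qquad\Delta_h(r)=d_h(A_{2n}-A_n)\in[0,C].$$
Fix $\varepsilon\in(0,1)$ in Lemma 7, and let $n\le l<2n$. We bound
$$d_h(T_l)=\tilde E[e^{b_{l,h+1}}-e^{b_{l,h}};F^c]$$
by splitting according to the size of the gap.

Where $d_h(b_l)\le\varepsilon^2$, the integrand is at most $\varepsilon^2\Sigma_l$. Lemma 5 gives $\tilde E[\Sigma_l;F^c]\le C/(n\varepsilon)$, so this part is at most $C\varepsilon/n$.

Where $d_h(b_l)>\varepsilon^2$, Lemma 6(c) gives $0\le S_h(b_l)\le S_h(b_0)-U_h(l)+K$. Also $b_{l,h+1}\le S_h(b_l)/(H-h)$. By Lemma 8, this part is at most $C_\varepsilon e^{-U_h(n)/w_h}$.

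Since $d_h(T_l^*)=d_{H-h}(T_l)$ and $D_{H-h}=D_h+O(1)$, Lemma 7 yields
$$\Delta_h(r)\le C_\varepsilon e^{-D_h(r)/w_h}+C\sqrt\varepsilon+C2^{-r}/\varepsilon.\tag{8}$$
Thus $\Delta_h(r)$ is arbitrarily small once $r$ and $D_h(r)$ are both large.

*Upper bound.* Let $\lambda_h=(2w_h-w_{h-1}-w_{h+1})\log2\geq0$ and $\mathcal K=\{h:\lambda_h>0\}$. By Lemma 8, $1\in\mathcal K$. We have
$$D(r+1)-D(r)=\Gamma(\Delta(r)-\lambda).$$

If $h\notin\mathcal K$, then $d_h(A_{2^r})=2D_h-D_{h-1}-D_{h+1}\le2D_h+C$. The left side is nondecreasing in $r$. If it is bounded, then $\Delta_h(r)\to0$. If it is unbounded, then $D_h(r)\to\infty$, and (8) again gives $\Delta_h(r)\to0$.

Let $\Gamma_{\mathcal K}$ be the principal submatrix on $\mathcal K$, and put $\mathcal V_r=D_{\mathcal K}(r)^\top\Gamma_{\mathcal K}^{-1}D_{\mathcal K}(r)$. The increments of $D$ are bounded, so
$$\mathcal V_{r+1}-\mathcal V_r\le C+2\sum_{h\in\mathcal K}D_h(r)\big(\Delta_h(r)-\lambda_h+o(1)\big).$$
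For large $r$, (8) shows that a summand is at most $-\lambda_hD_h/2$ if $D_h$ exceeds a fixed constant. Otherwise the summand is bounded, since $D_h\ge-C$. Hence $\mathcal V_{r+1}-\mathcal V_r\le C-c\sqrt{\mathcal V_r}$, and $\mathcal V_r$ is bounded.

Thus $D_1$ is bounded. Lemma 5 extends the estimate to non-dyadic $n$, and Lemma 7 extends it to $U_{H-1}$. ∎

By (7) and Lemma 9, $R_n\ge c\tilde E|b_n|\ge c/n$. Since $R_n\le2\sum_jE|X_{n,j}-G|$, the proof of Proposition 1 is complete.

### A.3 Proposition 2: The Truncation Level

The definitions give
$$U_{H-1}(n)=\frac{p(H-1)}H\log\Theta_n,\qquad S_{H-1}(b_0)=\frac{p(H-1)}H\log\frac{|z|_{(m)}}{W(z)}.\tag{9}$$
The order in part (i) now follows from Lemma 9. Also $\Theta_{n+1}/\Theta_n\to1$ by Lemma 5.

**Part (ii).** Fix $\varepsilon>0$, and suppose $d_h(b_n)>\varepsilon$ for some $h\le H-2$. Concavity gives $S_h(b_n)\ge\frac h{H-1}S_{H-1}(b_n)$. By Lemma 6(a) and (c),
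$$U_h(n)-\tfrac h{H-1}U_{H-1}(n)\le K+S_h(b_0)-\tfrac h{H-1}S_{H-1}(b_0).$$
The right side depends only on differences among $b_{0,1},\dots,b_{0,H-1}$, so it is uniformly bounded. The left side diverges by Lemma 9, since $w_h\ge s_1$. Hence the gaps with $h\le H-2$ tend to zero uniformly.

We next show that, uniformly,
$$S_{H-1}(b_n)=\big(S_{H-1}(b_0)-U_{H-1}(n)\big)_++o(1).\tag{10}$$
If $d_{H-1}(b_n)\le\varepsilon$, then for large $n$ both $S_{H-1}(b_n)$ and the positive part lie in $[0,C\varepsilon]$, by Lemma 6(a).

Otherwise, Lemma 6(c) excludes crossings of $H-1$ in $[n_0,n)$ and gives $S_{H-1}(b_0)\ge U_{H-1}(n)-K$. The other gaps of $b_0$ are bounded, so for large $n$ the top gap of $b_0$ is too wide for any of the first $n_0$ steps to cross. Lemma 6(a) then gives (10) without error.

It follows that $b_{n,j}=-(S_{H-1}(b_0)-U_{H-1}(n))_+/(H-1)+o(1)$ for $j<H$. Substituting this and (9) into (3) proves (ii).

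**Part (iii).** Let $z$ have nonzero entries. Let $h\le H-2$ be the largest index with $d_h(b_n)>1$, or $h=0$ if there is none. Lemma 6 and the inequality $U_h\ge\frac h{H-1}U_{H-1}$ give
$$b_{n,H-1}\le\frac{S_h(b_n)-S_{H-1}(b_n)}{H-1-h}+H\le b_{0,H-1}+\frac{U_{H-1}(n)}{H-1}+C.$$
Thus $f_{L,j}(z)\le C\Theta_L^{p/H}|z|_{(m-1)}^p$ for $j<H$. By monotonicity, the supremum defining $\mathcal J$ is the limit as $x\to\infty$. Part (ii) and dominated convergence now prove (iii).

**The constant in (i).** Let $m=p=2$, and write $U(n)=U_1(n)=\log\Theta_n$. Polar coordinates give $\tilde P(b_{0,2}>u)=2/(1+e^{2u})$ for $u\geq0$. Hence, as $u\to\infty$,
$$\tilde E\sinh\big((b_{0,2}-u)_+\big)\sim2e^{-2u}\int_0^\infty e^{-2x}\cosh x\,dx=\tfrac43e^{-2u}.$$

In Lemma 7, $T_l=T_l^*$ has second entry $\tilde E[\sinh b_{l,2};F^c]$. By homogeneity, (10) is now uniform over all blocks. For fixed $\varepsilon$, replacing $b_{l,2}$ by $(b_{0,2}-U(l))_+$ therefore costs $o(1)\tilde E[\Sigma_l;F^c]=o(1/n)$. Removing the restriction to $F^c$ then costs at most $C\varepsilon\tilde P(b_{0,2}>U(l))\le C\varepsilon/n$.

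Since $\varepsilon$ is arbitrary, we have, uniformly for $n\le n'\le2n$,
$$U(n')=\hat U(n')+o(1),\qquad\hat U(n'):=U(n)+\tfrac83\sum_{l=n}^{n'-1}e^{-2U(l)}.$$
Each increment of $e^{2\hat U}$ equals $16/3+o(1)$. Hence $\Theta_{n'}^2=\Theta_n^2+\frac{16}3(n'-n)+o(n)$. Summing over dyadic intervals gives $\Theta_L^2\sim16L/3$. ∎

### A.4 Proposition 3: Optimality of the Minimum

We may assume $\mathcal J(f)<\infty$. Let $x_1<\dots<x_{m-1}$ be the ordered values of $|Z_1|,\dots,|Z_{m-1}|$, and let $P^*$ be their law weighted by $x_1^p/\nu_{m-1}$. The function $\psi=f(x,\infty)/x_1^p$ depends only on the ratios $x_{i+1}/x_i$ and is nondecreasing in each. Moreover, $\mathcal J(f)=\nu_{m-1}E^*\psi$.

Relative to the unweighted law of $x$, the $m-1$ smallest of $m$ absolute normals have density $\tau(x_{m-1})$, where $\tau(t)=mP(|Z_1|>t)$ is decreasing. Therefore
$$1=Ef(Z)\le\nu_{m-1}E^*[\psi\tau],\qquad\nu_m=\nu_{m-1}E^*\tau.$$
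It suffices to show that $E^*[\psi\mid x_{m-1}]$ is nondecreasing. Chebyshev's covariance inequality then gives $1\le\nu_mE^*\psi$, which is the claim.

Put $u_i=\log x_i$, $\Lambda_0(u)=e^{pu}$ and
$$\Lambda_i(u)=\int_{-\infty}^ue^{s-e^{2s}/2}\Lambda_{i-1}(s)\,ds.$$
Each $\Lambda_i$ is log-concave, because products and indefinite integrals of log-concave functions are log-concave (Prékopa, 1973). Under $P^*$, the conditional distribution function of $u_i$ given $u_{i+1},\dots,u_{m-1}$ is $\Lambda_i(u)/\Lambda_i(u_{i+1})$ for $u\le u_{i+1}$.

Given $u_{m-1}$, we may thus generate the other coordinates downwards through
$$\log\Lambda_i(u_i)=\log\Lambda_i(u_{i+1})-\mathcal E_i,$$
with independent standard exponentials $\mathcal E_i$. Concavity gives $0<\partial u_i/\partial u_{i+1}\le1$. In this coupling every spacing $u_{i+1}-u_i$, and hence $\psi$, is nondecreasing in $u_{m-1}$. Equality for the minimum is immediate. ∎

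### A.5 Proposition 4: The CLT

By localization (Jacod and Protter, 2012, Section 4.4.1), we may assume that all coefficients are bounded. By Girsanov's theorem we may take $\beta=0$, since an equivalent change of measure preserves both stable convergence and convergence in probability. Let $\chi_i$ be $\sqrt N$ times the $i$th block of increments of $\int\sigma\,dB$. All its moments are bounded, so $\max_i|\chi_i|=O_P(N^\theta)$ for every $\theta>0$.

We use the following case of Theorem 11.2.1 in Jacod and Protter (2012). If $g$ is even, continuously differentiable and homogeneous of degree $p$, with $Eg(Z)=1$, then
$$\sqrt N\Big(\frac1N\sum_ig(\chi_i)-PV(p)\Big)\xrightarrow{\text{stable}}\mathcal N\Big(0,\ \eta(g)\int_0^1\sigma_u^{2p}du\Big).\tag{11}$$
Our functionals are not smooth and they vary with $N$, so two further lemmas are needed. Put $\alpha=\min(1,p/H)$.

**Lemma 10** *With a single constant $C$, the functions $\psi=f_{L,j}$ and $\psi=G$ all satisfy $|\psi(x)|\le C|x|^p$ and, for $x$ with nonzero entries,*
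$$|\psi(x)-\psi(y)|\le C(|x|+|y|)^{p-\alpha}\,|x-y|\sum_l|x_l|^{\alpha-1}.\tag{12}$$

**Proof.** Lemma 5 and (3) give $f_{L,j}(z)\le C|z|_{(k_H)}^p$.

Off finitely many hyperplanes, the continuous function $f_{n+1,j}$ is locally a constant times $|z_l|^p$ for a single coordinate $l$. Let $h<j$ be the largest index not crossed before time $n$, or $h=0$ if there is none. By Lemma 6(b), the gaps $d_i(b_n)$ with $h<i<j$ are at most $\sup_t\rho_t$. With Lemma 6(a), this gives
$$b_{n,j}\le\frac{S_h(b_n)}{H-h}+C\le\frac{S_h(b_0)}{H-h}+C.$$
Hence $f_{n+1,j}(z)\le C\prod_{i>h}|z|_{(k_i)}^{p/(H-h)}$. Since $h$ was never crossed, $|z_l|$ is one of the order statistics in this product. Therefore
$$|\partial_l\psi(z)|\le C|z_l|^{\alpha-1}|z|^{p-\alpha}\quad\text{a.e.}\tag{13}$$
The same bound holds for $G$ directly. To obtain (12), integrate one coordinate at a time and use $\big||x_l|^\alpha-|y_l|^\alpha\big|\le|x_l|^{\alpha-1}|x_l-y_l|$. ∎

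**Lemma 11** *Let $\psi_N$ be homogeneous of degree $p$ and satisfy the bounds of Lemma 10 uniformly in $N$. If $E\psi_N(Z)=0$ and $E|\psi_N(Z)|\to0$, then $N^{-1/2}\sum_i\psi_N(\chi_i)\xrightarrow{P}0$.*

**Proof.** Put $t=(i-1)/N$. On block $i$, replace $\sigma_u$ by $\sigma_u-(\tilde J_u-\tilde J_t)$. This changes $O_P(1)$ terms, each by $O_P(N^{\theta})$ for every $\theta>0$, and so is negligible. The modified block can be written as
$$\chi_i'=\sigma_t\big(Z^{(i)}+N^{-1/2}(Q^{(i)}\vartheta_t+\varrho_i)\big),\qquad\vartheta_t=(\tilde\sigma_t,\tilde\sigma_t')^\top/\sigma_t.$$
Here $Z^{(i)}$ contains the standardized increments of $B$. The $m\times2$ matrix $Q^{(i)}$ contains the integrals $N\int(B_u-B_t)\,dB_u$ and $N\int(B'_u-B'_t)\,dB_u$ over the $m$ sampling intervals.

The pair $(Z^{(i)},Q^{(i)})$ is independent of $\mathcal F_t$, and its law does not depend on $i$ or $N$. For every $q\geq2$, the Burkholder–Davis–Gundy inequality and the càdlàg property show that $\|\varrho_i\|_q$ is bounded and that $N^{-1}\sum_i\|\varrho_i\|_q\to0$.

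Fix a large $q$ and $\delta\in(0,1)$. Extend the entries of $Z^{(i)}$ to an orthonormal basis of the Gaussian space of the rescaled paths of $B,B'$ on the block. By martingale convergence and the density of test functions, there are a finite Gaussian vector $\zeta^{(i)}$, independent of $Z^{(i)}$, and a smooth compactly supported $\Phi$, the same for all $i$ and $N$, such that
$$\|Q^{(i)}-\Phi(Z^{(i)},\zeta^{(i)})\|_q\le\delta.$$
Put $x^{(i)}=Z^{(i)}+N^{-1/2}\Phi(Z^{(i)},\zeta^{(i)})\vartheta_t$.

Condition on $\mathcal F_t$ and $\zeta^{(i)}$. For large $N$, the map $Z^{(i)}\mapsto x^{(i)}$ is a diffeomorphism. It is the identity outside a fixed ball, and is within $C_\delta N^{-1/2}$ of the identity in $C^1$. The conditional density of $x^{(i)}$ is therefore the standard normal density times $1+O_\delta(N^{-1/2})$, uniformly. Thus
$$\big|E[\psi_N(x^{(i)})\mid\mathcal F_t]\big|\le C_\delta N^{-1/2}E|\psi_N(Z)|,\qquad E\psi_N(x^{(i)})^2\le2E\psi_N(Z)^2\to0.$$
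Conditionally centered terms at least $m$ apart are orthogonal. It follows that $N^{-1/2}\sum_i\sigma_t^p\psi_N(x^{(i)})\xrightarrow{P}0$.

For large $N$, the density bound also makes $|x_l^{(i)}|^{\alpha-1}$ bounded in $L^{1+\alpha}$, with a bound free of $\delta$. By (12) and Hölder's inequality,
$$E\big|\psi_N(\chi_i')-\sigma_t^p\psi_N(x^{(i)})\big|\le CN^{-1/2}(\delta+\|\varrho_i\|_q).$$
Sum over $i$, multiply by $N^{-1/2}$, and let $N\to\infty$ and then $\delta\to0$. ∎

**The continuous case.** Let $V$ have a smooth compactly supported density on $\mathbb R^m$. Define $G_\delta(z)=c_\delta EG(y)$, where $y_l=e^{\delta V_l}(z_l^2+\delta|z|^2)^{1/2}$ and $c_\delta$ makes $EG_\delta(Z)=1$. This function is even, homogeneous, and smooth away from the origin. It is therefore continuously differentiable, since $p>1$.

By the chain rule, $G_\delta$ satisfies (13) uniformly for small $\delta$. Also $G_\delta(Z)\to G(Z)$ in $L^2$, so $\eta(G_\delta)\to\eta(G)$. Lemma 11 applies to $G-G_{\delta_N}$ for every sequence $\delta_N\to0$, so (11) extends from $G_\delta$ to $G$.

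By Proposition 1, Lemma 11 also applies to $f_{L_N,j}-G$. This proves (2) when $J=0$.

**Price jumps.** With probability tending to one, no block contains two price jumps, and only $O_P(1)$ blocks contain one. The values $f_{L_N,j}(\chi_i)$ on these blocks contribute $o_P(1)$ to the normalized error. Hence
$$\sqrt N\big(\widehat{PV}_N(f_{L_N,j})-PV(p)\big)=\Xi_N+\mathcal R_N+o_P(1),$$
where $\Xi_N$ has the stable limit in (2). The term $\mathcal R_N\ge0$ is $\sqrt N/(N-m+1)$ times the sum of $f_{L_N,j}$ over the standardized observed blocks that contain a jump.

If $k_H<m$, the bound $f_{L,j}(z)\le C|z|_{(m-1)}^p$ gives $\mathcal R_N\xrightarrow{P}0$. This completes part (i).

Now let $k_H=m$ and $j<H$. The process $B$ remains a Brownian motion when the Poisson arrival times are added to $\mathcal F_0$ (Jacod and Protter, 2012, Proposition 2.1.10). Near a jump at time $\tau$, each of the other standardized returns is therefore $\sigma_{\tau-}$ or $\sigma_\tau$ times a standard normal, plus $o_P(1)$. Their absolute values are bounded in probability away from zero and infinity. The return containing the jump has standardized size $\sqrt N|\Delta J_\tau|(1+o_P(1))$.

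Put
$$\epsilon_N=N^{-1/2}\min(\sqrt N,\Theta_{L_N})^{p/H}.$$
By Proposition 2(ii), on the event that a jump occurs, $\mathcal R_N/\epsilon_N$ is bounded in probability away from zero and infinity. Off that event, $\mathcal R_N=0$.

If $\epsilon_N\to0$, then (2) follows. If not, the tightness of $\Xi_N$ and the sign of $\mathcal R_N$ keep $E\arctan(\Xi_N+\mathcal R_N)-E\arctan\Xi_N$ away from zero along a subsequence, so (2) fails. Likewise, the estimator is consistent if and only if $\epsilon_N=o(\sqrt N)$. Substituting $\Theta_L^{p/H}\asymp L^{p/(p+Hk_1)}$ gives the two conditions in part (ii). ∎
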